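# Sparse Clustering Down to the Computational Threshold

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Consider $n$ independent observations from the Gaussian mixture

$$X_i=\bar\mu+\mu_{y_i}+Z_i,\qquad P(y_i=k)=\delta_k,\qquad Z_i\sim N_p(0,\Sigma),\tag{1}$$

where $\sum_k\delta_k\mu_k=0$ and $\Sigma=\mathrm{diag}(\sigma_j^2)\succ0$ is unknown. The number of classes $K$ and a lower bound $\delta>0$ on the weights are fixed. Let $s$ be the number of features on which the class means differ, and put

$$\Delta=\min_{k\ne l}\|\Sigma^{-1/2}(\mu_k-\mu_l)\|,\qquad \ell=\log(np).$$

The loss $\mathcal L$ is the fraction of wrong labels, minimized over relabelings.

Cai and Zhang [2, Theorem 1] show that a sparse PCA method attains the bound $\mathbb E\mathcal L\le L_p\,err_p$ of IF-PCA [8]. They assume that the signal matrix is well conditioned and that each useful feature is visible to a Kolmogorov–Smirnov test. These conditions force $\Delta^2\gtrsim sn^{-1/3}$, and the bound decays no faster than $1/\Delta$.

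For two symmetric classes and $\Sigma=I$, [7] gives phase diagrams for a single effect size. In that model, [12, Theorem 2.1] attains the optimal error $\exp\{-(1+o(1))\Delta^2/8\}$ for bounded entries when $n\Delta^4\gg s^2\log p$, and the authors ask whether the logarithm can be removed as in covariance thresholding [4]. Low-degree lower bounds [5, 12, 18] indicate that, for fixed $K$, the barrier $\Delta^2\approx(s\wedge\sqrt p)/\sqrt n$ cannot be crossed in the worst case. Particular means can be much easier. This is shown for one very strong feature in [12], and for decaying loadings in single-spike PCA in [19].

This note has two parts. Section 2 obtains the optimal exponent in model (1), with no condition on eigenvalues or individual features and with a logarithm of the covariance thresholding type. Section 3 contains the main result, which replaces the worst-case barrier by the threshold of each individual model. For every fixed $K$ and every distribution of feature effects, sparse or dense, we define a number $\lambda^*$ such that, for each fixed $\nu>0$:

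- if $\lambda^*<n^{-\nu}$, all labels are recovered in polynomial time, provided the distribution is given or has boundedly many atoms;
- if $\lambda^*>n^{\nu}$, polynomials of degree $n^{\nu/21}$ cannot cluster consistently.

The number $\lambda^*$ comes from the state evolution of approximate message passing, studied for mixtures in proportional asymptotics in [11, 15]. Its equivalence with constant-degree polynomials is proved for rank one and a fixed prior in [13], and [18] relates low-degree bounds to the Franz–Parisi potential. To our knowledge, no matching bounds have been published for general $K$ and distributions that vary arbitrarily with $n$.

## 2 A Clustering Method Based on a List of Subspaces

The separation retained by a subspace $W\subset\mathbb R^p$ is

$$\Delta(W)=\min_{k\ne l}\ \sup_{0\neq w\in W}\frac{\langle w,\mu_k-\mu_l\rangle}{(w^\top\Sigma w)^{1/2}}.$$

We first show that it suffices to produce a list containing one good subspace.

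Write $Q$ for the standard normal upper tail. A *batch* is a previously unused set of $b\ge cn$ observations. In this section, constants in $O(\cdot)$ depend only on $K,\delta$ and the constant $B$ below. The constant $\epsilon$ is small in terms of these and the accuracy $\eta$, while $c,C$ may also depend on $\epsilon$. "With high probability" means outside probability $(np)^{-A}$, for as large a fixed $A$ as needed. Running times refer to real arithmetic.

Let $\psi(x)=\mathbb E_t[\cos\langle t,x\rangle e^{\|t\|^2/2}]$, where the coordinates of $t$ are independent sums of two independent uniform variables on $[-\epsilon^{-1/3},\epsilon^{-1/3}]$. This is a deconvolution kernel in the sense of [17].

---
**Algorithm 1** Clustering from a list

**Input:** The data and a rule that produces a list of subspaces.

1. Divide the sample into thirds. Perform 2–4 on each of the first two.
2. On one batch, set $\hat\sigma_j=\epsilon\{\hat q_j(2/\epsilon)-\hat q_j(1/\epsilon)\}$, where $\hat q_j(z)$ is the empirical upper $Q(z)$-quantile of feature $j$. On another, compute the list.
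3. For each listed $W$, replace $X_i$ by $U^\top X_i$, where $U$ is a basis of $W$ with $U^\top\hat\Sigma U=I$. Retain a point $x$ of a third batch if the average of $\psi(\cdot-x)$ over a fourth batch is at least $\delta/2$.
4. Choose the subspace and the $K$ retained points with the largest minimum distance. They define a nearest-point classifier.
5. On the last third, estimate the scales and perform 3 for the sum of the two chosen subspaces. Match the labels of the two classifiers on the retained observations.

**Output:** The labels of the second classifier on the first third, and of the first classifier elsewhere.

---

**Theorem 1** *Fix $\eta\in(0,1)$ and $B$. Suppose the rule uses $\lfloor n/10\rfloor$ observations and returns at most $(np)^B$ subspaces of dimension at most $B$. Suppose that, with probability at least $1-\alpha$, one of them has $\Delta(W)\ge\Delta_0\ge\eta$. Put $e_0=(K-1)Q((1-\eta)\Delta_0/2)$. If $n\ge C\ell$, then*

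$$\mathbb E\mathcal L\le e_0+2\alpha+(np)^{-2},\qquad P(\mathcal L>0)\le ne_0+2\alpha+(np)^{-2}.$$

*Proof:* **Step 1.** Scales.

Let $z\in\{1/\epsilon,2/\epsilon\}$. By the Dvoretzky–Kiefer–Wolfowitz inequality, with high probability the true tail at $\hat q_j(z)$ lies in $[Q(z)/2,2Q(z)]$ for all $j$. If $\hat q_j(z)=\bar\mu(j)+\max_k\mu_k(j)+\sigma_jx$, this tail also lies in $[\delta Q(x),Q(x)]$. Since $-(\log Q)'(x)\ge x$, we get $x=z+O(\epsilon)$. Thus $\hat\sigma_j/\sigma_j=1+O(\epsilon^2)$, and every projected noise covariance is within $\epsilon$ of $I$.

**Step 2.** Retained points.

Let $v_k$ be the projected class means. The Gaussian characteristic function gives

$$\mathbb E\psi(U^\top X_i-x)=\sum_k\delta_k\prod_a\mathrm{sinc}^2\{\epsilon^{-1/3}(v_k-x)_a\}+O(\epsilon^{1/3}).$$

As $\psi$ is bounded, with high probability all the averages in the algorithm are within $\epsilon$ of their expectations. Every retained point is therefore within $\rho=O(\epsilon^{1/3})$ of some $v_k$. Conversely, outside probability $Ke^{-cn}$ per subspace, each $v_k$ has a point of the third batch within distance $\epsilon$, and that point is retained.

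**Step 3.** Classification.

When the list contains a good subspace, the chosen points have minimum distance $\hat\Delta\ge(1-\epsilon)\Delta_0-2\rho>10\rho$. They are thus within $\rho$ of distinct class means. An independent observation is misclassified with probability at most

$$(K-1)Q\{(\hat\Delta/2-\rho)/\sqrt{1+\epsilon}\}\le e_0.$$

Each observation retained in line 5 is within $2\rho$ of the mean of one and the same class in both chosen projections, and every class occurs. The matching is therefore correct. Summing over observations proves both bounds. ∎

Our lists start from a few features. Among finitely many vectors in a space of dimension $K-1$, choose a basis of their span with maximal volume. By Cramer's rule, all the vectors have coefficients in $[-1,1]$ in this basis, which is a barycentric spanner [1]. Applied to the vectors $(\mu_k(j))_{k\le K}$, this gives a set $J$ of fewer than $K$ features, which we call *anchors*. They can be found by trying all small sets, as in the seeded methods of [6, 9].

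The first list is built from three batches.

1. Rescale the features by $\hat\sigma_j$.
2. For each set $J$ of fewer than $K$ features, rank the other data columns $X^j$ by $\|P_JX^j\|$. Here $P_J$ projects onto the span of the centered data columns in $J$.
3. For each set $S$ consisting of $J$ and an initial segment of the ranking, list the span $V$ of the top $K$ right singular vectors of $X_S$, mapped back to the original scale.

As in [7], the screening may admit many useless features before PCA is applied.

**Theorem 2** *There is $C_0=C_0(K,\delta,\eta)$ with the following property. Suppose $n\ge C_0\ell^2$, $\Delta\ge\eta$, $1\le\omega\le n$ and*

$$n\Delta^4\ge C_0\,s^2\log(1+\omega p/s^2).\tag{2}$$

*Then, with probability at least $1-(np)^{-2}$, the list contains a subspace with $\Delta(W)^2\ge\min\{(1-\eta)\Delta^2,\omega\}$.*

*Proof:* Work with the rescaled data and their anchors $J$. All estimates below hold with high probability, and all class proportions are at least $\delta/2$. Put $\beta^2=s^2\log(1+\omega p/s^2)/n$.

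**Step 1.** Screening.

If $s^2\ge\omega p$, keep every feature. Otherwise keep $J$ and the features with $\|P_JX^j\|\ge\tau$, where $\tau^2=C\log(1+\omega p/s^2)$. Given the anchor columns and the labels, useless features pass independently, each with probability at most $s^2/(\omega p)$. In both cases $q=|S|$ satisfies

$$q/n\le C(\beta+\beta^2/\omega+\ell/n).\tag{3}$$

Let $u_j$ be the centered signal part of column $j$, and write $\|u_j\|^2=b\kappa_j^2$. By the anchor property, the range of $P_J$ contains $u_j+z_j$, where $z_j$ is Gaussian, $\|z_j\|\le C\sqrt b$ and $|\langle z_j,u_j\rangle|\le C\sqrt\ell\|u_j\|$. Projecting on this vector gives $\|P_Ju_j\|\ge c\sqrt n(\kappa_j^2\wedge1)$ whenever $\kappa_j^2\ge n^{-1/2}$. A discarded feature therefore has

$$\kappa_j^2\wedge1\le C(1+\tau+\|P_JZ^j\|)/\sqrt n<1.$$

Over the useful features outside $J$, the sum of $\|P_JZ^j\|$ is $O(s+\ell)$. Hence screening reduces each squared distance between class means by at most $C(\beta+\ell/\sqrt n)\le\epsilon\Delta^2$.

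**Step 2.** Two bounds for PCA.

Now let $X$ be the third batch restricted to $S$, with noise matrix $Z$. Let $d$ be a difference of two class means on $S$. The corresponding difference of sample means is $X^\top a=d+Z^\top a$, with $\|a\|^2=O(1/b)$.

Let $P$ project onto the class indicators. Then $X^\top X=X^\top PX+Z^\top(I-P)Z$. The first term has rank at most $K$, and the second is within $b\zeta$ of $bI$, where

$$\zeta=O\big(\epsilon+\sqrt{(q+\ell)/b}+(q+\ell)/b\big).$$

By Weyl's inequality, $\|PXv\|^2\le2b\zeta$ for unit $v\perp V$. Since $Pa=a$ and $\|PZ\|^2=O(q+\ell)$,

$$\|P_Vd\|^2\ge\|d\|^2-O(\zeta).\tag{4}$$

For $q\ge b$, let $P'$ project onto the span of the class means. The matrix $Z(I-P')Z^\top$ is within $O(\sqrt{bq})$ of a multiple of $I$. The same argument gives $\|(I-P_U)XP'\|^2=O(\sqrt{bq})$, where $U$ is the top $K$ left singular space. Also $\|ZP'\|^2=O(b)$. Thus $w=X^\top P_Ua=P_VX^\top a$ satisfies

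$$\langle w,d\rangle\ge\|d\|^2-O((q/b)^{1/4})\|d\|,\qquad\|w\|\le\|d\|+O(\sqrt{q/b}).\tag{5}$$

**Step 3.** Conclusion.

For large $C_0$, (2) and (3) give $\sqrt{(q+\ell)/b}\le\epsilon\Delta^2$. If $q/b\le1\vee\epsilon\Delta^2$, then (4) yields $\Delta(W)^2\ge(1-\eta)\Delta^2$. Otherwise (3) forces $q/n\le C\beta^2/\omega$. Then (5) gives $\|P_Vd\|^2\ge cn\Delta^4/q\ge2\omega$, so $\Delta(W)^2\ge\omega$. ∎

Take $\omega=1+\min(\Delta^2,64\ell)$ and adjust $\eta$. Under the conditions of Theorem 2, Algorithm 1 runs in polynomial time, uses none of $s,\Delta,\Sigma$, and satisfies

$$\mathbb E\mathcal L\le(K-1)\,Q\big((1-\eta)\Delta/2\big)+C(np)^{-2}.$$

The assumptions of [2, Theorem 1] imply (2) with polynomial room, so its polynomial rate is replaced by the optimal exponential one. If $\Delta\to\infty$, letting $\omega$ grow slowly gives consistency as soon as $n\Delta^4\gg s^2\log(1+p/s^2)$. This is the covariance thresholding condition asked about in [12].

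## 3 General Mean Structure

Choose $\xi_1,\dots,\xi_K\in\mathbb R^{K-1}$ so that $x_i=\xi_{y_i}$ has mean zero and identity covariance. Then $\mu_k(j)=\langle\xi_k,m_j\rangle$ for a unique *effect* $m_j\in\mathbb R^{K-1}$. Let $\pi$ be a boundedly supported distribution of effects. For $x$ distributed as $x_1$, $m\sim\pi$, an independent standard normal $g$, and $H,F\succeq0$, define

$$\Phi(H)=\mathbb E\hat x\hat x^\top,\quad \hat x=\mathbb E[x\mid H^{1/2}x+g],\qquad\Psi(F)=\mathbb E\hat m\hat m^\top,\quad\hat m=\mathbb E[m\mid F^{1/2}m+g].$$

Independent observations of strengths $F$ and $F'$ are equivalent to one of strength $F+F'$. Both maps are continuous and increasing in the semidefinite order. We use the standard identity [14]

$$\frac{d}{d\tau}\Psi(F+\tau F')=\mathbb E[VF'V],\tag{6}$$

where $V$ is the posterior covariance at strength $F+\tau F'$. Its analogue for $\Phi$, and comparison with the best linear estimator, give

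$$\Phi(H+tI)\preceq\Phi(H)+CtI,\qquad\Phi(H)\succeq H(I+H)^{-1}.\tag{7}$$

For $\lambda>0$ consider the map

$$T_\lambda(H)=n^{-1/2}I+\lambda p\,\Psi\big(\lambda n\Phi(H)\big).$$

Its iterates from zero increase to a fixed point $H_\lambda$. This fixed point increases with $\lambda$ and lies below every $H'\succeq0$ with $T_\lambda(H')\preceq H'$. Define

$$\lambda^*=\inf\Big\{\lambda:\ \min_{k\ne l}(\xi_k-\xi_l)^\top H_\lambda(\xi_k-\xi_l)\ge1\Big\}.$$

Multiplying all effects by $t$ divides $\lambda^*$ by $t^2$. The next two theorems therefore locate the critical signal size up to a factor $n^{o(1)}$, whatever the shape of $\pi$.

**Theorem 3** *Fix $\nu>0$ and $B$. Let $p\le n^B$, let $\pi$ be supported in the ball of radius $n^B$, and let $\bar\mu$ and the diagonal matrix $\Sigma\preceq I$ be unknown. Assume one of the following:*

*(a) the $m_j$ are arbitrary fixed vectors and $\pi$ is their empirical distribution;*

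*(b) the $m_j$ are i.i.d. from a discrete $\pi$ whose atoms have mass at least $(\log n)/p$.*

*Suppose that $\pi$ is given, or that it is unknown and has at most $B$ atoms. If $\lambda^*<n^{-\nu}$, a polynomial-time algorithm recovers all labels with probability tending to one.*

*Proof:* Put $\gamma=n^{-\nu/6}$. Constants now depend on $K,\delta,B,\nu$. We construct a subspace of bounded dimension with $\Delta(W)^2\ge1/(2\gamma)$, after which Theorem 1 applies.

The construction uses *advice*: boundedly many indices and polynomially bounded real numbers, which may depend on the parameters and the labels. Trying all rounded values of the advice produces the list. By subtracting one observation from the others, we may assume that $\bar\mu$ is polynomially bounded.

Let $\Theta$ have rows $m_j^\top$, and take anchors $J$ for the atoms of $\pi$. In case (b), the required atoms occur among the features with probability tending to one. Every atom is $m=\Theta_J^\top c(m)$ with $\|c(m)\|_\infty\le1$. We build subspaces $\mathbb R^J=W_0\subset W_1\subset\cdots$ and write $H_t=\Theta^\top P_{W_t}\Theta$. Then

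$$mm^\top\preceq KH_t\quad\text{for every atom }m.\tag{8}$$

Steps 1–3 describe one round, conditionally on the past. Write $H=H_t$.

**Step 1.** Simulating the observations that define $\Phi$.

Split $J^c$ into $S_1,S_2$ by fair coins. We treat the features in $S_1$, and treat $S_2$ symmetrically on other batches. For $w\in W_t$,

$$\Theta^\top w=\Theta^\top(2w_{S_2}+w_J)+\Theta_J^\top\sum_{j\notin J}\pm w(j)c(m_j),$$

and the signed sum has second moment at most $K\|w\|^2$. Apply this to an orthonormal basis of $W_t$. We obtain a matrix $A$ with columns in the known space $\mathbb R^J+\{w_{S_2}:w\in W_t\}$, such that $A^\top\Theta=(\gamma H)^{1/2}$ and $\|A\|=O_P(\sqrt\gamma)$.

The coordinates of $A$ in that space, $A^\top\bar\mu$ and $A^\top\Sigma A$ are advice. On a new batch, add independent $N(0,I-A^\top\Sigma A)$ noise to $A^\top(X_i-\bar\mu)$. This gives observations $(\gamma H)^{1/2}x_i+g_i$ that do not involve the columns in $S_1$. Compute their posterior means $\hat x_i$, with the needed parameters as advice.

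**Step 2.** Observing the effects.

Write $\Phi=\Phi(\gamma H)$. Take as advice a symmetric $F$ with entries in $\gamma\mathbb Z$ such that

$$\gamma(n\Phi+I)\preceq F\preceq\gamma(n\Phi+3KI).\tag{9}$$

Put $q_i=\sqrt\gamma\,(n/b)(n\Phi+I)^{-1/2}\hat x_i$. Since $\mathbb E\hat x_i=0$ and $\mathbb E\hat x_ix_i^\top=\Phi$, second moments give

$$\sum_i\|q_i\|^2=O_P(\gamma),\qquad\sum_iq_i=O_P(\sqrt\gamma),\qquad\sum_iq_ix_i^\top=F^{1/2}+O_P(\sqrt\gamma).$$

The vectors $(1,\xi_k)$ form a basis of $\mathbb R^K$ with bounded inverse. We can therefore change one $q_i$ in each class by $O_P(\sqrt\gamma)$ so that the last two sums equal $0$ and $F^{1/2}$ exactly. These changes are advice. Conditionally on the labels and the $q_i$, the vectors

$$Y_j=\sum_iq_iX_i(j)\sim N(F^{1/2}m_j,\sigma_j^2\Omega),\qquad j\in S_1,$$

are independent. Here $\Omega=\sum_iq_iq_i^\top$ has norm at most $\sqrt\gamma$ with probability tending to one.

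**Step 3.** New feature weights.

We remove the unknown $\sigma_j$ by extrapolation in the noise level, as in [3]. Differences of unused observations from the same class, with indices given as advice, provide any fixed number of independent $N(0,\sigma_j^2\Omega)$ vectors. Adding $k-1$ of them and a standard normal vector to $Y_j$ gives

$$Y_j^{(k)}\sim N(F^{1/2}m_j,I+k\sigma_j^2\Omega).$$

With $\Psi=\Psi(F)$ and a large constant $N$, define

$$f(y)=(p\Psi+I/n)^{-1/2}\,\mathbb E[m\mid F^{1/2}m+g=y],\qquad w_j=\sum_{k=1}^N(-1)^{k+1}\binom Nk f(Y_j^{(k)}).$$

Set $w_j=0$ on $J$, and let $\mathbf w$ have rows $w_j^\top$. Obtain $W_{t+1}$ by adding the columns of $\mathbf w$ to $W_t$.

Let $f_1(m)=\mathbb E_gf(F^{1/2}m+g)$ and $f_2(m)=\mathbb E_g\|f(F^{1/2}m+g)\|^2$. Differentiating the Gaussian density shows that the $N$-th derivative of $k\mapsto\mathbb Ef(Y_j^{(k)})$ on $[0,N]$ is at most $C\|\Omega\|^N\sup\|f\|$. Moreover, within distance $\log n$ of its mean, the density of $Y_j^{(k)}$ is at most twice that of $N(F^{1/2}m_j,I)$. Since $\sup\|f\|\le n^{B+1/2}$, for large $N$ we have, conditionally,

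$$\|\mathbb Ew_j-f_1(m_j)\|\le1/p,\qquad\mathbb E\|w_j\|^2\le Cf_2(m_j)+1/p\qquad(j\notin J).$$

Now $p\,\mathbb E_\pi f_2\le K$. As atoms have mass at least $1/p$, also $\|f_1\|^2\le f_2\le K$ on the atoms. In case (a), the sums $\sum_jf_2(m_j)$ and $\sum_jf_1(m_j)c(m_j)^\top$ equal $p$ times their $\pi$-averages. In case (b), this holds up to $O_P(\log n)$, by Bernstein's inequality and a union bound over the polynomially many values of $F$.

Since $p\,\mathbb E_\pi f_1(m)m^\top=(p\Psi+I/n)^{-1/2}p\Psi$, Chebyshev's inequality gives

$$\mathbf w^\top\Theta=(p\Psi+I/n)^{1/2}+O(n^{-1/2})+E\,\Theta_J,\qquad\|E\|+\|\mathbf w\|=O_P(\log n).$$

Both $\mathbb R^J$ and the columns of $\mathbf w$ lie in $W_{t+1}$. Hence, with probability tending to one,

$$p\Psi(F)\preceq\gamma^{-1}(H_{t+1}+I/n).\tag{10}$$

The normalizing matrices are also advice, as are the atoms and masses of $\pi$ when it is unknown. All maps used to compute $q_i$ and $w_j$ are Hölder continuous, with polynomial constants, on the polynomially bounded region that is visited. Rounding the real advice to a small enough power of $n$ changes each $w_j$ by at most $1/(np)$, which preserves (10).

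**Step 4.** A round with little progress.

The matrices $H_t+I/n$ increase and lie between $I/n$ and $2n^{3B}I$. Unless $H_{t+1}+I/n\preceq\gamma^{-1}(H_t+I/n)$, the determinant grows by a factor at least $1/\gamma$. Within a bounded number of rounds we therefore meet one for which

$$p\Psi(F)\preceq\gamma^{-2}\bar H,\qquad\bar H=H+I/n.\tag{11}$$

**Step 5.** Comparison with $H_\lambda$.

The map $T_\lambda$ contains a term $n^{-1/2}I$ that the algorithm does not receive. We show that it does not matter. Diagonalize $\bar H=\mathrm{diag}(h_a)$. By (7) and (9),

$$F\succeq\tfrac12\gamma^2n\,\mathrm{diag}(h_a\wedge1).\tag{12}$$

By (6) and (11), there is $\tau\in[1/2,1]$ such that the posterior covariance $V$ at strength $\tau F$ satisfies $\mathbb E\,\mathrm{tr}(\bar H^{-1}VFV)\le2K\gamma^{-2}/p$. With (12), this yields

$$\mathbb EV_{aa}^2\le4K\gamma^{-4}(1\vee h_a)/(np).\tag{13}$$

Let $P$ project onto the coordinates with $h_a\le n^{-1/2}$. Consider an additional observation $z=n^{1/4}Pm+g'$, and let $r(z\mid m)$ be its density relative to $N(0,I)$. By (8), $\|n^{1/4}Pm\|\le K$. Thus $r\ge e^{-K\|z\|-K^2/2}$, and $r$ is Lipschitz in $n^{1/4}Pm$ with constant $(\|z\|+K)e^{K\|z\|}$.

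Observing $z$ changes $\hat m_a$ by $\mathrm{Cov}(m_a,r)/\mathbb Er$, with moments taken under the current posterior. By Cauchy–Schwarz, the conditional mean square of this change is at most

$$V_{aa}\,\mathbb E_{z\sim N(0,I)}\frac{\mathrm{Var}(r)}{\mathbb Er}\le C\sqrt n\,V_{aa}\,\mathrm{tr}(PV).$$

By (13), its expectation is at most $C\gamma^{-4}(h_a+n^{-1/2})/p$. These expectations are the diagonal entries of $\Psi(\tau F+\sqrt nP)-\Psi(\tau F)$. That matrix is positive semidefinite, hence at most $K$ times its diagonal. So $F'=F/2+\sqrt nP$ satisfies

$$p\Psi(F')\preceq C\gamma^{-4}(H+n^{-1/2}I).$$

Take $\lambda=\gamma^6=n^{-\nu}$ and $H'=\gamma H+2n^{-1/2}I$. By (9) and (12), $F'$ dominates both $\gamma n\Phi(\gamma H)/2$ and $\gamma^2\sqrt nI/4$. For large $n$, (7) then gives $\lambda n\Phi(H')\preceq F'$, and so

$$T_\lambda(H')\preceq n^{-1/2}I+C\gamma^2(H+n^{-1/2}I)\preceq H'.$$

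Hence $H_\lambda\preceq H'$. Because $\lambda>\lambda^*$, every pair of classes satisfies

$$1\le\gamma\|P_{W_t}(\mu_k-\mu_l)\|^2+O(n^{-1/2}).$$

As $\Sigma\preceq I$, this proves $\Delta(W_t)^2\ge1/(2\gamma)$. ∎

The converse holds even when $\pi$, $\bar\mu$, $\Sigma$ and the weights are known.

**Theorem 4** *Let $\bar\mu=0$ and $\Sigma=I$, and let the $m_j$ be i.i.d. from any boundedly supported $\pi$. Put $\chi=1\{y_1=y_2\}$. For every $\lambda\ge1$ and every polynomial $f$ of degree at most $D$ in the data,*

$$\mathbb E(f-\chi)^2\ge\mathbb E\,\mathrm{Var}\big(\chi\mid H_\lambda^{1/2}x_1+g_1,\ H_\lambda^{1/2}x_2+g_2\big)-C\Big\{\frac{(D+\ell)^{10}}{\sqrt\lambda}+\frac1n\Big\},$$

*where $C$ depends only on $K$. In particular, if $p\le n^B$, $\lambda^*>n^\nu$ and $D\le n^{\nu/21}$, then $\mathbb E(f-\chi)^2\ge c(\delta)>0$ for large $n$.*

*Proof:* Put $H=H_\lambda/2$ and $F=\lambda n\Phi(H_\lambda)/2$. The fixed point equation and (7) give

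$$n\Phi(2H)=2F/\lambda,\qquad p\Psi(2F)\preceq2H/\lambda,\qquad\|H^{-1/2}F^{-1/2}\|^2\le8/\lambda.\tag{14}$$

Reveal $R_i=H^{1/2}x_i+g_i$ and $C_j=F^{1/2}m_j+\tilde g_j$ for all $i,j$, with independent standard noises, and call this information $\mathcal G$. Given $\mathcal G$, all the $x_i$ and $m_j$ remain independent. Every cumulant $\kappa$ below is conditional on $\mathcal G$. A different conditioning of cumulants is used in [5].

For a signal observed in independent standard Gaussian noise, [16, Theorem 2.2] bounds the squared degree-$D$ correlation with a target by $\sum_{|\alpha|\le D}\kappa_\alpha^2/\alpha!$. Here $\kappa_\alpha$ is the joint cumulant of the target and the multiset $\alpha$ of signal entries. Applied conditionally, it implies

$$\mathbb E[(f-\chi)^2\mid\mathcal G]\ge\mathrm{Var}(\chi\mid\mathcal G)-\sum_{t=1}^D\ \sum_{i_1,j_1,\dots,i_t,j_t}\kappa\big(\chi,\langle x_{i_1},m_{j_1}\rangle,\dots,\langle x_{i_t},m_{j_t}\rangle\big)^2.\tag{15}$$

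**Step 1.** Cumulants of one row or column.

For $0\le q\le D$, consider the tensor

$$T_{q,j}=\kappa(H^{-1/2}m_j,F^{1/2}m_j,\dots,F^{1/2}m_j),$$

with $q$ repeated arguments. Let $C_j'$ be a second observation of $m_j$ of strength $F$, with fresh noise. Put

$$\zeta_j=C_j'-C_j\sim N(0,2I),\qquad u_j=\mathbb E[H^{-1/2}m_j\mid C_j,C_j'].$$

Given $\mathcal G$, the vector $\zeta_j$ differs from $F^{1/2}m_j$ by a constant and by noise independent of $m_j$. We may therefore replace each repeated argument by $\zeta_j$. By the tower property, we may then replace the first argument by $u_j$.

Let $k=D+\lceil\ell\rceil$. By Markov's inequality, outside probability $pe^{-2k}$ we have $\mathbb E[\|\zeta_j\|^{2k}\mid\mathcal G]\le(Ck)^k$ for all $j$. The absolute coefficients in the moment–cumulant formula sum to at most $(q+1)^q$. Hölder's inequality thus gives

$$\|T_{q,j}\|_F^2\le(Ck^3)^q\,\mathbb E[\|u_j\|^2\mid\mathcal G].$$

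By (14), $\sum_j\mathbb E\|u_j\|^2=p\,\mathrm{tr}(H^{-1}\Psi(2F))\le2K/\lambda$. Outside a further probability $2K\lambda^{-1/2}$, therefore,

$$\sum_j\|T_{q,j}\|_F^2\le(Ck^3)^q\lambda^{-1/2}\qquad(0\le q\le D).\tag{16}$$

The same argument proves (16) for the row tensors $\kappa(F^{-1/2}x_i,H^{1/2}x_i,\dots,H^{1/2}x_i)$, summed over $i$. It also bounds the squared norm of $\kappa(\chi,H^{1/2}x_{i_1},\dots,H^{1/2}x_{i_q})$ by $(Ck^3)^q$ for $i_1,\dots,i_q\in\{1,2\}$.

**Step 2.** Expansion over graphs.

The Leonov–Shiryaev formula [10] writes a joint cumulant of products as a sum, over the partitions of all factors that connect the products, of the product of the cumulants of the blocks. Apply it to a term of order $t$ in (15). By independence, only three kinds of block contribute:

- a root block containing $\chi$ and factors from rows 1 and 2;
- blocks of factors from a single $x_i$;
- blocks of factors from a single $m_j$.

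A contributing partition is thus a connected bipartite multigraph with one edge for each of the $t$ inner products. There are at most $(t+1)^{2t}$ such graphs.

Fix a graph and a spanning tree rooted at the root block. Write the inner product on each edge as follows:

- $\langle H^{1/2}x,H^{-1/2}m\rangle$ on a tree edge whose child is a column;
- $\langle F^{-1/2}x,F^{1/2}m\rangle$ on a tree edge whose child is a row;
- $(H^{1/2}x)^\top H^{-1/2}F^{-1/2}(F^{1/2}m)$ on any other edge.

Each vertex now carries one of the tensors of Step 1. The squared value of the graph is at most $C^t$ times the product of their squared norms, times $8/\lambda$ for each edge outside the tree.

The sum of this bound over row and column indices factorizes over the vertices. By (16), each vertex other than the root, and hence each tree edge, contributes $\lambda^{-1/2}$. The orders $q$ add up to at most $2t$, and the root has at most $2^t$ index choices. The sum is therefore at most $(Ck^6\lambda^{-1/2})^t$.

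By Cauchy–Schwarz over graphs, the double sum in (15) is at most $\sum_{t\ge1}(Ck^{10}\lambda^{-1/2})^t$. We may assume the ratio is at most $1/2$, since otherwise the theorem is trivial. Averaging over $\mathcal G$ and using $H\preceq H_\lambda$ proves the inequality.

For the last assertion take $\lambda=n^\nu$. Some two classes $l,l'$ then have $\|H_\lambda^{1/2}(\xi_l-\xi_{l'})\|<1$. The cases $(y_1,y_2)=(l,l)$ and $(l',l)$ each have probability at least $\delta^2$, and the corresponding Gaussian laws have overlap at least $2Q(1/2)$. This bounds the expected conditional variance from below. ∎

We now give an example in which the threshold is not determined by the covariance matrix and the marginal laws of the features, the quantities on which sparse PCA and Kolmogorov–Smirnov screening are built. Take six classes $(v_1,v_2)\in\{-1,0,1\}\times\{-1,1\}$, with weights

$$\{1+\vartheta v_2(3v_1^2-2)\}/6,\qquad\vartheta\in\{0,1/4\}.$$

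The first two coordinates of $x$ can be taken as $\sqrt{3/2}\,v_1$ and $v_2$. Let $p=n^2$. Let $\pi$ be symmetric, with total mass $n^{-3/2}$ on $\pm n^{-0.2}e_1$, total mass $n^{-1}$ on $\pm n^{-0.45}e_2$, and the rest at zero. The two values of $\vartheta$ give the same class means, covariance and marginals. In both cases $\Delta^2\asymp n^{0.1}$, far below the worst-case barrier $n^{1/2}$.

First let $\vartheta=1/4$ and $\lambda=n^{-0.05}$, and iterate $T_\lambda$, writing $F=\lambda n\Phi(H)$.

1. From $H\succeq n^{-1/2}I$ we get $F\succeq cn^{0.45}I$. This identifies the atoms $\pm n^{-0.2}e_1$ with exponentially small error, so the next iterate dominates $cn^{0.05}e_1e_1^\top$.
2. That strength identifies $v_1$. Since $\mathbb E[v_2\mid v_1]\ne0$, we get $F_{22}\ge cn^{0.95}$.
3. All five atoms are now identified, and the next iterate dominates $cn^{0.05}(e_1e_1^\top+e_2e_2^\top)$.

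Hence $\lambda^*\le n^{-0.05}$, and Theorem 3 gives exact recovery without knowledge of $\pi$.

Now let $\vartheta=0$, $\lambda=n^{0.05}$ and $H'=2n^{-1/2}I+ne_1e_1^\top$. Independence of $v_1,v_2$ and (7) give $F_{22}\le Cn^{0.55}$. The atom at zero has mass at least $1/2$, so Bayes' formula gives

$$\Psi(F)_{22}\le2n^{-2.9}\sinh(n^{-0.9}F_{22}).$$

Thus $\lambda p\Psi(F)_{22}=O(n^{-1.2})$, while $\lambda p\Psi(F)_{11}\le n^{0.15}$. It follows that $T_\lambda(H')\preceq H'$ and $\lambda^*\ge n^{0.05}$, so Theorem 4 applies.

Theorem 4 is evidence of computational hardness in the usual low-degree sense, and does not rule out all polynomial-time algorithms. The exponent in the running time of Theorem 3 is large, and we make no claim about practical performance. It remains open whether the factor $n^{o(1)}$ can be reduced to a constant, and what threshold is attainable when $\pi$ is unknown and has a growing number of atoms.
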